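\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bP}{\mathbf{P}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{On the Optimal Effective Length in the One-Help-One Problem at Low Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A main encoder observes a memoryless pair $(X,T)$, a rate-limited helper observes a noisy version of $X$, and a decoder reproduces $T$ within Hamming distortion $D$. Quantizers of finite length are known to outperform single-letter coding in this problem. We prove a converse which shows that they are nearly order-optimal. Let $(X,T)$ be any finite pair of full support, fix a positive helper rate below saturation, and let $D$ be small. Resampling noise with error probability $\epsilon\le 1/4$ at the helper then raises the rate of the main encoder by at least $c(\epsilon+\sqrt{\epsilon D})$ and at most $C(\epsilon+\sqrt{\epsilon D\log(1/(\epsilon D))})$. The lower bound is derived from the dependency spectrum of an arbitrary code. For $D\ge C\epsilon\log(1/\epsilon)$, every code which attains the upper bound has a constant share of its spectrum at effective length $(\epsilon D)^{-1/2}$, up to the same logarithmic factor. For the binary symmetric instance at small $D$, we find the rate-distortion function exactly when $D\le c\epsilon$, where the Berger--Tung bound is tight. We also show that a single parity check improves on that bound when $D\ge C\epsilon$.
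\end{abstract}

\section{Introduction}
A basic question in distributed compression is how long the blocks processed by the encoders should be. Consider two agents who describe correlated sources to one decoder. The main encoder observes $(X,T)$, the helper observes a noisy copy $Y$ of $X$, and the decoder wants $T$ within distortion $D$. The helper compresses best with a long quantizer. The main encoder compresses best if it can predict the helper's quantization, and this favors a short quantizer.

The binary version of this \emph{one-help-one} problem has served as the test case for the limits of single-letter coding. Its two extremes are solved: $D=0$ in \cite{AK,Wyner}, and $Y=X$ in \cite{KB,WKA}. Wagner, Kelly and Altu\u{g} \cite{WKA} showed that the Berger--Tung bound \cite{Berger,Tung} is not tight when $Y=X$. By continuity, it is also not tight when $\epsilon=P(X\ne Y)$ is small enough, although the common part of G\'acs and K\"orner \cite{GK} has then disappeared. Schemes for this case, built from quantizers of finite length, were given in \cite{SSP,SP21}.

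To explain these gains, Shirani and Pradhan \cite{SP17} refined Witsenhausen's bound \cite{Wit}. They split the variance of a function according to the number of inputs involved, and called the result its dependency spectrum. For uniform bits observed through a binary symmetric channel, their bound says the following:

\emph{The component of effective length $d$ retains at most a fraction $(1-2\epsilon)^d$ of its correlation.}

In \cite{SP19} this was applied to single-letter random coding ensembles. These results concern particular schemes. To our knowledge, they leave three questions open. How much rate does the noise cost the best code? What effective length must that code have? When is single-letter coding optimal after all?

In this paper we answer these questions at low distortion, the first two up to a logarithmic factor and the third up to a constant factor. The pair $(X,T)$ is finite with full support, and the helper rate is fixed, positive and below saturation. For resampling noise with $\epsilon\le1/4$, the results are as follows.

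\emph{1) The noise costs a rate of order $\epsilon+\sqrt{\epsilon D}$, up to a factor $\sqrt{\log(1/(\epsilon D))}$. Schemes of length $n$ lose at least a constant times $\min(D,1/n)$.}

\emph{2) If $D\ge C\epsilon\log(1/\epsilon)$, near-optimal codes have a constant share of their dependency spectrum at length $(\epsilon D)^{-1/2}$, up to the same factor.}

\emph{3) For binary symmetric sources, the Berger--Tung bound is exactly tight if $D\le c\epsilon$, and is not tight if $D\ge C\epsilon$.}

The converse has several steps. First, we show that the helper's message in a good code leaves a nearly memoryless posterior on the source. This attaches a dependency spectrum to an arbitrary code. Next, we show that the main encoder must be able to predict this posterior, whatever the decoder does. By the correlation bound, this limits the weight at long lengths. Lastly, we show that efficient compression requires weight at long lengths.

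Several tools are borrowed. The chain rule in random order is the area theorem of coding theory \cite{AKtB}, and comparing noise with erasures is an idea used in \cite{Sam}. The exact converse conditions on the other source symbols, as in the outer bound of Wagner and Anantharam \cite{WA}. A recent preprint \cite{Low} proves that their bound meets the Berger--Tung bound near zero distortion for a class of two-terminal problems called regular. The tightness in 3) is of the same kind. Here we also identify the order of the distortion at which tightness ends.

Section~\ref{sec:not} fixes the notation and the model. Section~\ref{sec:spec} develops the dependency spectrum of a code. The main results are in Section~\ref{sec:main}, and Section~\ref{sec:con} concludes. The longer proofs are in the Appendix.

\section{Notation}\label{sec:not}
Capital letters denote random variables, and $X_A=(X_j)_{j\in A}$. Logarithms are natural, $h$ is the binary entropy, $\KL$ is relative entropy, and $|\cdot|$ is the Euclidean norm. Distributions are treated as vectors. The letters $c,C$ denote positive constants which may change from line to line. They depend only on $P_{XT}$ and the helper rate $R_1$.

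The triples $(X_j,T_j,Y_j)$ are i.i.d.\ on finite alphabets, and $Y-X-T$ is a Markov chain. We assume that $P_{XT}$ has full support. We write $W=P_{T|X}$, $w=\min_{x,t}W(t|x)$ and $k=|\mathcal T|$. Let $\rho$ be the maximal correlation of $(X,Y)$, and let $\zeta=1-\rho^2$. If $Y$ takes values in $\mathcal X$, let $\epsilon=P(X\neq Y)$.

\begin{Example}\label{ex:res}
Under \emph{resampling noise}, $Y$ equals $X$ with probability $1-\eta$, and is an independent sample of $P_X$ otherwise. Then $\rho=1-\eta$, so $c\epsilon\le\zeta\le C\epsilon$. For a uniform bit this is the binary symmetric channel.
\end{Example}

The helper encodes $Y^n$ at rate $R_1$, and the main encoder encodes $(X^n,T^n)$ at rate $R_2$. Let $R(R_1,D)$ be the least $R_2$ for which expected Hamming distortion $D$ on $T$ is asymptotically achievable.

\begin{Definition}
An \emph{$n$-letter scheme} consists of a finite variable $Q$ independent of the sources, finite variables $U_1$ and $U_2$ generated independently from $(Y^n,Q)$ and $(X^n,T^n,Q)$ respectively, and a function $\hat T^n$ of $(U_1,U_2,Q)$. Put
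\[
r_1=\tfrac1nI(Y^n;U_1|Q),\qquad r_2=\tfrac1nI(X^n,T^n;U_2|U_1,Q).
\]
The scheme \emph{meets} $(R_1,R_2,D)$ if its distortion is at most $D$ and
\[
nR_1\ge I(Y^n;U_1|U_2,Q),\qquad R_2\ge r_2,\qquad R_1+R_2\ge r_1+r_2 .
\]
The infimum of such $R_2$ is denoted by $R^{(n)}(R_1,D)$.
\end{Definition}

Thus $R^{(1)}$ is the Berger--Tung bound. Applying it to blocks gives $R\le R^{(n)}$. Conversely, every code is a scheme. Both $R$ and $\inf_nR^{(n)}$ are convex by time sharing, hence continuous for $R_1,D>0$, and so they are equal there. For $0\le\lambda\le1$, a scheme which meets $(R_1,R_2,D)$ satisfies
\begin{equation}\label{eq:rates}
r_2\le R_2,\qquad \lambda r_1+r_2\le\lambda R_1+R_2 .
\end{equation}

Let $F(r)=\min\{H(T|V):V-X-T,\ I(X;V)\le r\}$. This function is convex and non-increasing \cite{WW}. Throughout the paper we assume
\begin{equation}\label{eq:ass}
R_1>0,\qquad F(R_1)>H(T|X),\qquad 0<D\le w/2 .
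\end{equation}
The second condition is the meaning of ``below saturation''. Define
\[
h_D=h(D)+D\log(k-1),\qquad I_0=H(T)-F(R_1),\qquad R_0=F(R_1)-h_D .
\]
The rate $R_0$ is the value of $R(R_1,D)$ when $Y=X$, as Theorem~\ref{th:len} below also shows. Let $-\lambda$ be a subgradient of $F$ at $R_1$. By \eqref{eq:ass}, $\lambda>0$. Also $\lambda R_1\le F(0)-F(R_1)=I_0\le R_1$. So $\lambda\le1$ and $I_0>0$.

\section{The \textit{Dependency Spectrum} of a Code}\label{sec:spec}
A message is only a label, so its own spectrum carries no meaning. In this section we attach a spectrum to the posterior which the helper's message induces. Fix an $n$-letter scheme which meets $(R_1,R_2,D)$, and call $\Delta=R_2-R_0$ its \emph{excess}. We begin with a single-letter fact.

\begin{Lemma}\label{lem:phi}
There are a function $\phi\ge0$ on the distributions on $\mathcal X$ and a constant $\theta_0>0$ such that $\phi(\pi)\ge\theta_0$ whenever $\min_x\pi(x)\le\theta_0$. Moreover, for every random $\pi$ with mean $P_X$,
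\begin{equation}\label{eq:phi}
\E\phi(\pi)=\lambda\,\E\KL(\pi\|P_X)-\E\KL(\pi W\|P_T)-\lambda R_1+I_0 .
\end{equation}
\end{Lemma}
\begin{proof}
Consider the function $\lambda\KL(\pi\|P_X)-\KL(\pi W\|P_T)$. By the choice of $\lambda$, its lower convex envelope equals $\lambda R_1-I_0$ at the interior point $P_X$. Subtract an affine function which supports the envelope there. The result $\phi$ is continuous, non-negative, and satisfies \eqref{eq:phi}.

Let $\pi$ be on the boundary of the simplex. Since $W>0$, as $u\downarrow0$ we have $\phi((1-u)\pi+uP_X)=\phi(\pi)+c_\pi u\log u+O(u)$ with $c_\pi>0$. So $\phi(\pi)>0$. Compactness gives $\theta_0$.
\end{proof}

Give the coordinates independent uniform labels $\tau_j\in[0,1]$, independent of everything else. Let
\[
\Omega=(Q,\tau^n),\qquad A_s=\{j:\tau_j\le s\},\qquad K_j(s)=(\Omega,X_{A_s\setminus\{j\}}).
\]
Let $\pi_j(s)$ be the law of $X_j$ given $(U_1,K_j(s))$. Then $q_j(s)=\pi_j(s)W$ is the corresponding law of $T_j$. Neither depends on $\tau_j$. Writing $\Eb$ for $\frac1n\sum_j\E$, define
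\[
g(s)=\Eb\,\KL(\pi_j(s)\|P_X),\qquad \hat g(s)=\Eb\,\KL(q_j(s)\|P_T).
\]
The next lemma shows that the posterior is nearly memoryless once a suitable fraction of the source has been revealed.

\begin{Lemma}\label{lem:prod}
We have $\Delta\ge0$, and there is $a\in[1-w,1-w/2]$ such that:
\\1) $\Eb\phi(\pi_j(a))\le2\Delta/w$.
\\2) $\int_a^1(g(s)-g(a))\,ds\le\Delta/\lambda$.
\\3) $\Eb|q_j(a)-P_T|^2\ge w(I_0-\Delta)$.
\\4) $I(Y^n;U_1|X^n,Q)\le n\Delta/\lambda$.
\end{Lemma}
\begin{proof} See Appendix A. \end{proof}

Fix such an $a$, and write $\pi_j=\pi_j(a)$ and $q_j=q_j(a)$. The part of $q_j$ which the main encoder can predict is
\[
e_j=\E(q_j|X^n,\Omega).
\]

\begin{Definition}[Dependency spectrum of a scheme]
For fixed $K_j(a)$, regard $e_j$ as a function of the remaining source symbols, including $X_j$. Let $e_j=\sum_Se_{j,S}$ be its orthogonal (Efron--Stein) decomposition, as in \cite{SP17}. Here $e_{j,S}$ depends only on $X_S$ and has zero mean in each of these variables. The dependency spectrum is
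\[
\bP_d=\Eb\sum_{|S|=d}|e_{j,S}|^2,\qquad d\ge1 .
\]
\end{Definition}

Note that $\sum_d\bP_d\le1$, and that $\bP_d=0$ for $d>n$.

\begin{Example}
If the helper passes each $Y_j$ through a fixed test channel, then $e_j$ is a function of $X_j$, and the spectrum is supported on $d=1$. If it quantizes blocks of length $L$ separately, the spectrum is supported on $d\le L$.
\end{Example}

\begin{Proposition}\label{pr:corr}
$\Eb|q_j-e_j|^2\ge\zeta\sum_dd\,\bP_d$.
\end{Proposition}
\begin{proof}
Fix $K_j(a)$, and let $J$ be the set of remaining coordinates. The vector $G=\E(q_j|Y_J,X^n,\Omega)$ is a function of $Y_J$, and $e_j=\E(G|X_J)$. We use the bound of \cite{Wit,SP17} in its form for general alphabets \cite[Propositions 2.11 and 2.12]{Mossel}. It states that $e_{j,S}=\E(G_S|X_J)$ and $\E|e_{j,S}|^2\le\rho^{2|S|}\E|G_S|^2$. If $\rho=0$, the spectrum vanishes. Otherwise,
\[
\E|q_j-e_j|^2\ge\E|G|^2-\E|e_j|^2\ge\sum_S(\rho^{-2|S|}-1)\,\E|e_{j,S}|^2 ,
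\]
and $\rho^{-2d}-1\ge d\zeta$.
\end{proof}

The next two lemmas express the two competing demands on a code. The first says that the encoders have to cooperate.

\begin{Lemma}\label{lem:coop}
$\Eb|q_j-e_j|^2\le C\Delta/D$.
\end{Lemma}
\begin{proof} See Appendix B. \end{proof}

The second says that a predictable and efficient description has to be long.

\begin{Lemma}\label{lem:long}
There are constants $c_1,c_2,C_1>0$ such that, if $0<\Delta\le c_2$, then
\[
\Eb|q_j-e_j|^2+\sum_d\bP_d\min(1,C_1\Delta d)\ge c_1 .
\]
\end{Lemma}
\begin{proof} See Appendix C. \end{proof}

\section{The Communication-Cooperation Tradeoff in Arbitrary Codes}\label{sec:main}
We now state the main results. The first gives the cost of the noise.

\begin{Theorem}\label{th:sqrt}
Let $P_{XT}$ have full support, and assume \eqref{eq:ass}. For every channel $P_{Y|X}$,
\[
R(R_1,D)-R_0\ge c\big(\zeta+\sqrt{\zeta D}\big).
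\]
If $Y$ takes values in $\mathcal X$ and $\epsilon>0$, then
\[
R(R_1,D)-R_0\le C\Big(\epsilon+\sqrt{\epsilon D\log\tfrac1{\epsilon D}}\Big).
\]
\end{Theorem}

The second describes the codes which come close to this limit.

\begin{Theorem}\label{th:len}
Let $P_{XT}$ have full support, and assume \eqref{eq:ass}. The following hold:
\\1) If $\zeta>0$, every scheme with excess $0<\Delta\le cD$ satisfies
\[
\sum_{c/\Delta\,\le\, d\,\le\, C\Delta/(\zeta D)}\bP_d\ge c .
\]
2) For every $n$ and every $P_{Y|X}$, we have $R^{(n)}(R_1,D)-R_0\ge c\min(D,1/n)$.
\\3) If $Y$ takes values in $\mathcal X$, then $R^{(n)}(R_1,D)-R_0\le C\big(\epsilon+\epsilon Dn+\frac{\log 2n}{n}\big)$.
\end{Theorem}
\begin{proof}[Proof of Theorems \ref{th:sqrt} and \ref{th:len}] See Appendix D. \end{proof}

\begin{Remark}
Take resampling noise with $\epsilon\le1/4$ and $D\ge C\epsilon\log(1/\epsilon)$. Then the upper bound in Theorem~\ref{th:sqrt} is below $cD$, so part 1) applies to every code which attains it. Both ends of the range of $d$ are within a factor $C\sqrt{\log(1/(\epsilon D))}$ of $(\epsilon D)^{-1/2}$. This holds however large the blocklength of the code is.
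\end{Remark}

\begin{Remark}
A link of rate $H(X|Y)=O(\epsilon\log(1/\epsilon))$ from the main encoder would let the helper recover $X^n$. For resampling noise, this link saves a rate of at least $c\sqrt{\epsilon D}$. For fixed $D$, the ratio of the saving to the rate of the link is unbounded as $\epsilon\to0$.
\end{Remark}

The two terms in Theorem~\ref{th:sqrt} are comparable when $D$ is of order $\epsilon$. In the binary problem of \cite{WKA,SSP}, this is also where single-letter coding stops being optimal. Let $X$ be a uniform bit, and let $T$ and $Y$ be obtained from $X$ through independent binary symmetric channels with crossover probabilities $p$ and $\epsilon$. Write $u*v=u(1-v)+v(1-u)$.

\begin{Theorem}\label{th:bin}
Fix $p,\delta\in(0,1/2)$, and let $R_1=\log2-h(\delta)$. There are $D_0,c,C>0$, depending only on $p$ and $\delta$, such that the following hold for $0<\epsilon\le1/4$ and $0<D\le D_0$:
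\\1) The Berger--Tung bound equals
\[
R^{(1)}(R_1,D)=\min\big[h(\delta*\epsilon*p')-(1-p)h(u_0)-ph(u_1)\big],
\]
where $p'=(1-p)u_0+p(1-u_1)$, and the minimum is over $u_0,u_1\in[0,1]$ with $(1-p)u_0+pu_1\le D$.
\\2) If $D\le c\epsilon$, then $R(R_1,D)=R^{(1)}(R_1,D)$.
\\3) If $D\ge C\epsilon$, then $R(R_1,D)<R^{(1)}(R_1,D)$.
\end{Theorem}
\begin{proof} See Appendix E. \end{proof}

\begin{Remark}
The improvement in part 3) comes from imposing one parity check on $d=\lceil1/\epsilon\rceil$ of the helper's symbols. Its cost is paid once per block. Its benefit is collected at each of the $d$ symbols, discounted by the squared correlation $(1-2\epsilon)^{2d-2}$ of a parity.
\end{Remark}

\section{Conclusion}\label{sec:con}
We used the dependency spectrum to prove a converse for arbitrary codes in the one-help-one problem at low distortion. For resampling noise, it determines the cost of the noise up to the square root of a logarithm. When $D\ge C\epsilon\log(1/\epsilon)$, it determines the required effective length to the same accuracy. For binary symmetric sources we found the exact rate-distortion function when $D\le c\epsilon$, and showed that single-letter coding is sub-optimal when $D\ge C\epsilon$. We do not know whether the logarithm in Theorem~\ref{th:sqrt} is necessary, and we have not closed the gap between the two constants in Theorem~\ref{th:bin}.

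\appendix
Symbols introduced inside a proof are local to that proof.

\subsection{Proof of Lemma \ref{lem:prod}}
The process $\pi_j(s)$ is a martingale in $s$. So $g$ and $\hat g$ are non-decreasing, and
\begin{equation}\label{eq:inc}
g(s')-g(s)=\Eb\,\KL(\pi_j(s')\|\pi_j(s)),\qquad s\le s'.
\end{equation}
The chain rule, applied in the order of the labels, gives
\begin{equation}\label{eq:area}
I(X_{A_s^c};U_1|X_{A_s},\Omega)=n\int_s^1g(u)\,du .
\end{equation}
In particular, $r_1-\int_0^1g=\frac1nI(Y^n;U_1|X^n,Q)\ge0$.

Put $\kappa=1-w$. Since $W\ge w$, each $T_i$ can be generated as follows. With probability $\kappa$ the coordinate is marked, and $T_i$ is drawn from $X_i$ through a suitable channel. Otherwise $T_i$ is uniform. In $H(T_j|U_1,\Omega,T_{A_u\setminus\{j\}})$, condition further on the marks in $A_u\setminus\{j\}$ and on $X_i$ at the marked coordinates. This cannot increase the entropy, and it makes $T_{A_u\setminus\{j\}}$ irrelevant. The marked set is distributed as $A_{\kappa u}\setminus\{j\}$, independently of $(X^n,T_j,U_1,Q)$. The chain rule therefore gives
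\begin{equation}\label{eq:areaT}
H(T_{A_s}|U_1,\Omega)\ge n\int_0^s\big(H(T)-\hat g(\kappa u)\big)\,du .
\end{equation}
By Fano's inequality, $H(T^n|U_1,U_2,Q)\le nh_D$. Hence
\begin{equation}\label{eq:r2}
r_2\ge H(T)-h_D-\int_0^1\hat g(\kappa s)\,ds .
\end{equation}
By \eqref{eq:rates}, $\Delta\ge\lambda(r_1-R_1)+r_2-R_0$. Substituting \eqref{eq:r2} and using \eqref{eq:phi}, we get
\begin{equation}\label{eq:three}
\Delta\ge\lambda\Big(r_1-\int_0^1g\Big)+\int_0^1\Eb\phi(\pi_j(s))\,ds+\int_0^1\big(\hat g(s)-\hat g(\kappa s)\big)\,ds .
\end{equation}
The first term and both integrands are non-negative. This proves $\Delta\ge0$ and 4). It also gives $a\in[\kappa,\kappa+w/2]$ satisfying 1).

For $s\ge a$ we have $\kappa s\le a$. So \eqref{eq:phi} gives
\[
\lambda(g(s)-g(a))\le\hat g(s)-\hat g(a)+\Eb\phi(\pi_j(s))\le\hat g(s)-\hat g(\kappa s)+\Eb\phi(\pi_j(s)).
\]
Integrating and using \eqref{eq:three} proves 2). Lastly, \eqref{eq:r2} and $r_2\le R_0+\Delta$ give $\hat g(a)\ge\int_0^1\hat g(\kappa s)\,ds\ge I_0-\Delta$. Since $\KL(q\|P_T)\le|q-P_T|^2/w$, this proves 3). \qed

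\subsection{Proof of Lemma \ref{lem:coop}}
Once $X^n$ is known, the helper's message says nothing more about $T^n$. We show that the posterior of $T_j$ nevertheless nearly determines $q_j$.

\textbf{Step 1:} We approximate the decoder's posterior. Let $A=A_a$, $B=A^c$ and $V=(U_1,\Omega,X_A,T_A)$. For $j\in B$, the law of $(X_j,T_j)$ given $V$ is $\pi_j(x)W(t|x)$. Let $b(t|\hat t)$ equal $1-D$ if $t=\hat t$, and $D/(k-1)$ otherwise. Define the distribution
\[
\Gamma(x_B,t_B)=\prod_{j\in B}b(t_j|\hat T_j)\,\frac{\pi_j(x_j)W(t_j|x_j)}{q_j(t_j)} ,
\]
and let $\mathcal K=\E\,\KL(P_{X_BT_B|V,U_2}\|\Gamma)$. Put $b_j=-\log b(T_j|\hat T_j)$ and $\Theta=\int_a^1(g(s)-g(a))\,ds$. By \eqref{eq:area}, $\E\sum_{j\in B}H(\pi_j)=H(X_B|V)+n\Theta$. Expanding $\mathcal K$ gives
\[
\mathcal K=I(X_B,T_B;U_2|V)+n\Theta+\E\sum_{j\in B}b_j-n(1-a)\big(H(T)-\hat g(a)\big).
\]
Furthermore,
\begin{align*}
I(X_B,T_B;U_2|V)&=nr_2-I(X_A,T_A;U_2|U_1,\Omega)\\
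&\le nr_2-H(T_A|U_1,\Omega)+\E\sum_{j\in A}b_j .
\end{align*}
The distortion constraint gives $\E\sum_{j=1}^nb_j\le nh_D$. Using \eqref{eq:areaT} and the monotonicity of $\hat g$, we obtain
\[
\mathcal K/n\le r_2+h_D-H(T)+\int_0^1\hat g+\Theta .
\]
By \eqref{eq:phi}, $\int_0^1\hat g\le\lambda(r_1-R_1)+I_0$. So \eqref{eq:rates} and Lemma~\ref{lem:prod} give $\mathcal K\le n(1+1/\lambda)\Delta$.

\textbf{Step 2:} We compare two independent runs of the helper. Given $X_B$, the distribution $\Gamma$ is a product, with factors
\[
\gamma_j(t)\propto W(t|X_j)\,b(t|\hat T_j)/q_j(t).
\]
Let $\nu_j$ be the law of $T_j$ given $(V,U_2,X_B)$. By the chain rule, and superadditivity of $\KL$ against a product,
\[
\mathcal K\ge\E\sum_{j\in B}\KL(\nu_j\|\gamma_j)\ge\E\sum_{j\in B}|\sqrt{\nu_j}-\sqrt{\gamma_j}|^2 .
\]
Given $(X^n,\Omega)$, the variable $U_1$ is independent of $(T^n,U_2)$. So $\nu_j$ does not depend on $U_1$. Draw a fresh $U_1'$ from the law of $U_1$ given $(X^n,\Omega)$. Define $q_j'$, $\hat T_j'$ and $\gamma_j'$ with $U_1'$ in place of $U_1$. The last display also holds for $\gamma'_j$, with the same $\nu_j$. Hence
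\begin{equation}\label{eq:hel}
\E\sum_{j\in B}\Big|\sqrt{\gamma_j}-\sqrt{\gamma_j'}\Big|^2\le4\mathcal K .
\end{equation}

\textbf{Step 3:} Dropping the index $j$, we claim that
\begin{equation}\label{eq:inv}
|\sqrt\gamma-\sqrt{\gamma'}|^2\ge cD\,|q-q'|^2 .
\end{equation}
Let $x,\hat t,\hat t'$ be the values of $X,\hat T,\hat T'$. The entries of $q$ and $q'$ lie in $[w,1-w]$. With $D'=D/((k-1)(1-D))$, we have
\[
\frac{\gamma(t)}{\gamma(\hat t)}=D'\,\frac{W(t|x)}{W(\hat t|x)}\,\frac{q(\hat t)}{q(t)},\qquad t\ne\hat t ,
\]
and similarly for $\gamma'$. In particular $\gamma(\hat t)\ge c$ and $\gamma'(\hat t')\ge c$.

Suppose $\hat t=\hat t'$. Taking square roots in the last display gives
\[
\Big|\sqrt{q(\hat t)/q(t)}-\sqrt{q'(\hat t)/q'(t)}\Big|\le CD^{-1/2}|\sqrt\gamma-\sqrt{\gamma'}| .
\]
Since $q$ is a Lipschitz function of these quantities, \eqref{eq:inv} follows.

Suppose $\hat t\ne\hat t'$. Since $D\le w/2$,
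\[
\frac{\gamma(\hat t')\gamma'(\hat t)}{\gamma(\hat t)\gamma'(\hat t')}\le\Big(D'\,\frac{1-w}{w}\Big)^2\le\frac14 .
\]
So $c\le\gamma(\hat t)\gamma'(\hat t')-\gamma(\hat t')\gamma'(\hat t)\le\max_t|\gamma(t)-\gamma'(t)|\le2|\sqrt\gamma-\sqrt{\gamma'}|$, and \eqref{eq:inv} holds again.

The event $\{j\in B\}$ is independent of $(q_j,q_j')$, so $\E\sum_{j\in B}|q_j-q_j'|^2=2n(1-a)\,\Eb|q_j-e_j|^2$. Combining this with \eqref{eq:hel}, \eqref{eq:inv}, Step 1 and $1-a\ge w/2$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:long}}
Let $\Lambda$ be a large constant, and put $s=1-\Lambda\Delta$ and $K=K_j(s)$. We choose $c_2$ after $\Lambda$, small enough that $s\ge a$ and $\Delta\le I_0/2$. By Lemma~\ref{lem:prod} and monotonicity, $g(s)-g(a)\le1/(\lambda\Lambda)$. By \eqref{eq:inc} and Pinsker's inequality,
\begin{equation}\label{eq:close}
\Eb\|\pi_j(s)-\pi_j\|_1^2\le\frac2{\lambda\Lambda}.
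\end{equation}
Since $X_j$ is independent of $K$, we have $\E(q_j(s)|K)=P_T$. So \eqref{eq:close} gives $\Eb|\E(q_j|K)-P_T|^2\le2/(\lambda\Lambda)$. With part 3) of Lemma~\ref{lem:prod}, this yields
\[
\Eb|q_j-\E(q_j|K)|^2\ge\frac{wI_0}2-\frac2{\lambda\Lambda}.
\]

Next we show that revealing $X_j$ leaves a constant part of this variance. Let $\psi_j(x,K)=\E(q_j|K,X_j=x)$, fix a symbol $x_0$, and let $\mathcal B_j$ be the event $\pi_j(s)(x_0)<\theta_0/2$. The vector $q_j$ is a function of $(U_1,K)$, and the simplex has squared diameter $2$. Hence
\begin{align*}
\E|q_j-\psi_j(X_j,K)|^2&\ge\E\big[\pi_j(s)(x_0)\,|q_j-\psi_j(x_0,K)|^2\big]\\
&\ge\tfrac{\theta_0}2\big(\E|q_j-\E(q_j|K)|^2-2P(\mathcal B_j)\big).
\end{align*}
On $\mathcal B_j$, either $\phi(\pi_j)\ge\theta_0$ or $\|\pi_j(s)-\pi_j\|_1\ge\theta_0/2$. So the average of $P(\mathcal B_j)$ is at most $2\Delta/(w\theta_0)+8/(\lambda\Lambda\theta_0^2)$. For $\Lambda$ large and $c_2$ small, we conclude that
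\[
\Eb|q_j-\E(q_j|K,X_j)|^2\ge c_1 .
\]
The left side equals $\Eb|q_j-e_j|^2+\Eb|e_j-\E(e_j|K,X_j)|^2$. The second term is the total weight of the components $e_{j,S}$ for which $S$ contains some $i\ne j$ with $\tau_i>s$. These components depend on the labels only through $A_a\setminus\{j\}$. Given that set, each other coordinate $i\ne j$ has $\tau_i>s$ with probability $\Lambda\Delta/(1-a)$. A union bound proves the lemma with $C_1=2\Lambda/w$. \qed

\subsection{Proof of Theorems \ref{th:sqrt} and \ref{th:len}}
The first two steps prove the lower bounds, and the third proves the upper bounds. A scheme which meets $(R_1,R_2,D)$ also meets it with any larger $R_2$. So in the lower bounds we may assume $\Delta>0$.

\textbf{Step 1:} Suppose $\Delta\le c_3D$, where $c_3$ is a small constant. Lemmas~\ref{lem:coop} and \ref{lem:long} give $\sum_d\bP_d\min(1,C_1\Delta d)\ge c_1/2$. The terms with $d<d_-:=c_1/(4C_1\Delta)$ contribute at most $c_1/4$. Hence $\sum_{d\ge d_-}\bP_d\ge c_1/4$. In particular $n\ge d_-$, which proves part 2) of Theorem~\ref{th:len}.

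Let $\zeta>0$. Proposition~\ref{pr:corr} and Lemma~\ref{lem:coop} give $\sum_dd\,\bP_d\le C_2\Delta/(\zeta D)$ for a constant $C_2$. So the weight above $d_+:=8C_2\Delta/(c_1\zeta D)$ is at most $c_1/8$. The weight in $[d_-,d_+]$ is then at least $c_1/8$, which proves part 1) of Theorem~\ref{th:len}. It also forces $d_-\le d_+$, that is, $\Delta^2\ge c\zeta D$. Including the case $\Delta>c_3D$, every scheme satisfies
\begin{equation}\label{eq:min}
\Delta\ge c\min\big(D,\sqrt{\zeta D}\big).
\end{equation}

\textbf{Step 2:} We show that $\Delta\ge c\zeta$. We may assume $\Delta\le I_0/2$. The $Y_j$ are independent given $X^n$, and $X_j-Y_j-q_j$ is a Markov chain. By part 4) of Lemma~\ref{lem:prod}, Pinsker's inequality and the definition of $\rho$,
\[
\frac\Delta\lambda\ge\frac1n\sum_jI(Y_j;q_j|X_j)\ge\Eb|\E(q_j|Y_j)-\E(q_j|X_j)|^2\ge\zeta\,\Eb|\E(q_j|X_j)-P_T|^2 .
\]
Since $q_j$ is a conditional mean of $W(\cdot|X_j)$,
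\[
\frac{wI_0}2\le\Eb|q_j-P_T|^2=\Eb\big\langle\E(q_j|X_j)-P_T,\,W(\cdot|X_j)-P_T\big\rangle .
\]
By Cauchy--Schwarz, $\Eb|\E(q_j|X_j)-P_T|^2\ge c$, so $\Delta\ge c\zeta$. If $D\le\zeta$, then $\sqrt{\zeta D}\le\zeta$. If $D>\zeta$, then \eqref{eq:min} gives $\Delta\ge c\sqrt{\zeta D}$. This proves the lower bound in Theorem~\ref{th:sqrt}.

\textbf{Step 3:} As in \cite{SSP,SP21}, both encoders apply the same quantizer of length $n$. The total variation distance between $P_Y$ and $P_X$ is at most $\epsilon$. So the helper can first replace each $Y_j$ by a symbol $Y_j'$ with law $P_X$ and $P(Y_j'\ne X_j)\le2\epsilon$.

Let a finite $V$ attain $F(R_1)$, and let $(X^n,V^n)$ be i.i.d.\ copies of $(X,V)$. The strong functional representation lemma \cite{LEG} states that one can write $V^n=\varphi(X^n,Q)$, with $Q$ independent of $X^n$ and $H(V^n|Q)\le I+\log_2(I+1)+4$. Here $I=I(X^n;V^n)$, and both quantities are in bits. There are finitely many maps $\varphi(\cdot,Q)$, so $Q$ can be taken finite. The helper sets $U_1=V'^n=\varphi(Y'^n,Q)$. Then $r_1\le R_1+C\log(2n)/n$.

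Let $p_v$ be the law of $T$ given $V=v$, let $b$ be as in Appendix B, and put
\[
\hat p_v(t)=\frac{p_v(t)-D/(k-1)}{1-Dk/(k-1)}\ge\frac w2,\qquad
\alpha(\hat t|t,v)=\frac{\hat p_v(\hat t)\,b(t|\hat t)}{p_v(t)} .
\]
Then $\alpha$ is a channel, and it changes its input $t$ with probability at most $D/w$. The main encoder computes $V^n=\varphi(X^n,Q)$, draws each $\hat T_j$ from $\alpha(\cdot|T_j,V_j)$, and sets $U_2=\hat T^n$. The distortion is $D$. Bounding $H(\hat T^n|U_1,Q)$ by a cross-entropy gives
\[
r_2\le\Eb\log\frac{\alpha(\hat T_j|T_j,V_j)}{\hat p_{V'_j}(\hat T_j)}=R_0+\Eb\,\psi_j(\hat T_j),\qquad\psi_j(t)=\log\frac{\hat p_{V_j}(t)}{\hat p_{V_j'}(t)} .
\]
The laws of $(V_j,T_j)$ and $(V_j',T_j)$ are within $2\epsilon$ in total variation, so $\E\psi_j(T_j)\le C\epsilon$. The difference $\psi_j(\hat T_j)-\psi_j(T_j)$ is bounded. It vanishes unless $\hat T_j\ne T_j$ and $Y'^n\ne X^n$, an event of probability at most $2\epsilon nD/w$. Hence $r_2\le R_0+C(\epsilon+\epsilon Dn)$.

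To bring the helper rate down to $R_1$, time-share with the scheme in which $U_1$ is constant and $U_2=T^n$. A fraction of at most $C\log(2n)/n$ suffices. This proves part 3) of Theorem~\ref{th:len}. Taking $n=\big\lceil\sqrt{\log(1/(\epsilon D))/(\epsilon D)}\,\big\rceil$ proves the upper bound in Theorem~\ref{th:sqrt}. \qed

\subsection{Proof of Theorem \ref{th:bin}}
Write the bits as $\pm1$. Then $\rho=\E(XY)=1-2\epsilon\ge1/2$. Put $m=1-2\delta$ and
\[
f(z)=\log2-h\big(\tfrac{1+z}2\big)=z\artanh z+\tfrac12\log(1-z^2),
\]
so that $R_1=f(m)$ and $f'=\artanh$. Step 1 constructs a single-letter scheme. Steps 2--4 prove the converse, and Step 5 proves part 3). The constant $D_0$ is taken as small as needed.

\textbf{Step 1:} For large $\beta$ and $|y|\le\artanh m$, generate $U$ from $(X,T)$ by the channel
\[
\alpha_y(u|x,t)\propto\exp\big(yux-\beta\mathbf 1\{u\ne t\}\big),
\]
and let $\theta(y)=\E(UX)$. Both $P(U\ne T)$ and $\theta'(y)=\E\Var(U|X,T)$ lie between $ce^{-\beta}$ and $Ce^{-\beta}$. So the map $y\mapsto\rho m\artanh(\rho m\theta(y))$ is a contraction of this interval. Its fixed point $y_*$ is continuous in $\beta$. For $D\le D_0$, we can therefore choose $\beta$ so that $P(U\ne T)=D$ under $\alpha_{y_*}$. Then $cD\le e^{-\beta}\le CD$.

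From now on $U$ is the output of $\alpha_{y_*}$. Define
\[
\theta=\theta(y_*),\qquad\gamma=\rho\theta,\qquad A=\artanh(\gamma m),\qquad\lambda_*=\frac{\gamma A}{\artanh m}.
\]
Thus $y_*=\rho mA$. Since $|\theta-(1-2p)|\le2D$, the numbers $\theta$, $\gamma$ and $\lambda_*$ stay in a compact subset of $(0,1)$. Let the helper pass $Y$ through a binary symmetric channel with crossover probability $\delta$, and let $U_2=\hat T=U$. This scheme has $r_1=R_1$, distortion $D$, and
\[
r_2=R_*:=f(\theta)-f(\gamma m)+I(T;U|X).
\]
For any scheme, let $J=\lambda_*r_1+r_2+\beta\cdot(\text{distortion})$. For this scheme, $J$ equals $J_*:=\lambda_*R_1+R_*+\beta D$.

We need a stable form of Mrs.\ Gerber's lemma \cite{WZ}:
\begin{equation}\label{eq:mgl}
\lambda_*f(z)-f(\gamma z)\ge\lambda_*f(m)-f(\gamma m)+c(|z|-m)^2,\qquad|z|\le1 .
\end{equation}
On $(0,1)$, the derivative of the left side is $(\omega(m)-\omega(z))\artanh z$, where $\omega(z)=\gamma\artanh(\gamma z)/\artanh z$. We have $\omega(z)=\E\gamma^{N+1}$, where $P(N=i)\propto z^i/i$ on the odd positive integers. So $z\omega'(z)=\mathrm{Cov}(N,\gamma^{N+1})<0$. Hence $m$ is the unique minimizer on $[0,1]$, and the second derivative there is positive. Compactness of the range of $\gamma$ gives \eqref{eq:mgl}.

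\textbf{Step 2:} Take any $n$-letter scheme. Let $V_j=(U_1,Q,X^{j-1})$ and $G_j=(Q,(X_i)_{i\ne j})$. The chain rule, and independence of the symbols given $X^n$, yield
\begin{align*}
nr_1&=I(X^n;U_1|Q)+I(Y^n;U_1|X^n,Q)\ge\sum_j\big[I(X_j;V_j)+I(Y_j;V_j,G_j|X_j)\big],\\
nr_2&=I(X^n;U_2|U_1,Q)+I(T^n;U_2|X^n,Q)\ge\sum_j\big[I(X_j;\hat T_j|V_j)+I(T_j;U_2|X_j,G_j)\big].
\end{align*}
Fix $j$ and drop it from the random variables. The variable $G$ is independent of $(X,Y,T)$, and $(V,G)-Y-X$ is a Markov chain. Given $(X,G)$, the variable $V$ is independent of $(T,U_2)$. It follows that $J$ is at least the average over $j$ of
\[
J_j=\lambda_*I(Y;V)+\lambda_*I(Y;G|V,X)+I(X;\hat T|V)+I(T;U_2|X,G)+\beta P(\hat T\ne T).
\]
Let $z=\E(Y|V)$ and $z^+=\E(Y|V,G)$. Then $I(Y;V)=\E f(z)$. The function $f(u)-f(\rho u)$ has second derivative at least $\zeta$, so
\begin{equation}\label{eq:slack}
I(Y;G|V,X)=\E[f(z^+)-f(\rho z^+)]-\E[f(z)-f(\rho z)]\ge\tfrac\zeta2\,\E(z^+-z)^2 .
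\end{equation}
For each $(v,\hat t)$, the expression $P(x|v)(1+\theta\hat tx)/(1+\gamma\hat tz)$ is a distribution in $x$. Hence
\begin{equation}\label{eq:var}
I(X;\hat T|V)\ge\E\log\frac{1+\theta\hat TX}{1+\gamma\hat Tz}=\E L_0+\E(\hat TL_1),
\end{equation}
where $L_0=\frac12\log\frac{1-\theta^2}{1-\gamma^2z^2}$ and $L_1=X\artanh\theta-\artanh(\gamma z)$. Put
\[
\ell=\E(L_1|X,G),\qquad\ell_*=X(\artanh\theta-y_*).
\]
Fix a constant $M$ strictly larger than all possible values of $|L_1|$ and $|\ell_*|$.

\textbf{Step 3:} We show that
\begin{equation}\label{eq:wz}
I(T;U_2|X,G)+\beta P(\hat T\ne T)+\E(\hat TL_1)\ge I(T;U|X)+\beta D+\theta\,\E(XL_1)-CD\,\E(\ell-\ell_*)^2 .
\end{equation}
For a number $l$ with $|l|\le M$, let $\xi=\xi(l)$ solve
\begin{equation}\label{eq:xi}
l=\frac12\log\frac{\cosh(\beta/2+\xi)}{\cosh(\beta/2-\xi)}=\xi+\frac12\log\frac{1+e^{-\beta-2\xi}}{1+e^{-\beta+2\xi}} .
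\end{equation}
The right side is strictly increasing in $\xi$. For large $\beta$ we have $|\xi|\le M+1$, $|\xi'|\le2$ and $|\xi''|\le CD$. For both $u=1$ and $u=-1$,
\[
\tfrac\beta2+ul-\log\cosh\big(\xi+\tfrac{u\beta}2\big)=\Xi(l):=\log2-\tfrac12\log\big[(1+e^{-\beta-2\xi})(1+e^{-\beta+2\xi})\big].
\]
Recall that $f(r)\ge sr-\log\cosh s$, with equality at $r=\tanh s$. So for $|r|\le1$ and $u=\pm1$,
\begin{equation}\label{eq:dual}
f(r)+\tfrac\beta2(1-ur)+ul\ge \Xi(l)+\xi(l)r ,
\end{equation}
with equality at $r=\tanh(\xi+u\beta/2)$.

Now condition on $(X,G)$, with $X=x$. Let $r=\E(T|U_2,X,G)$. It has mean $(1-2p)x$, is independent of $L_1$, and is unchanged by conditioning further on $V$. The conditional version of the left side of \eqref{eq:wz} is therefore at least
\[
\E\Big[f(r)+\min_{u=\pm1}\big(\tfrac\beta2(1-ur)+uL_1\big)\Big]-f(1-2p).
\]
If $|r|\ge2M/\beta$, the minimum is attained at the sign of $r$, whatever $L_1$ is. By \eqref{eq:dual}, the mean of the bracket over $L_1$ is then at least $\Xi(\ell)+\xi(\ell)r$. If $|r|<2M/\beta$, the bracket is at least $\beta/2-2M$, which exceeds $\Xi(\ell)+\xi(\ell)r$ for large $\beta$. So the last display is at least $\Psi_x(\ell)$, where
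\[
\Psi_x(l)=\Xi(l)+(1-2p)x\,\xi(l)-f(1-2p),\qquad|\Psi_x''|\le CD .
\]

Next, apply \eqref{eq:dual} to the scheme of Step 1, with $u=U$ and $r=\E(T|U,X=x)$. Averaging gives
\begin{equation}\label{eq:tan}
\Psi_x(l)\le I(T;U|X)+\beta D+\theta xl,\qquad|l|\le M .
\end{equation}
In that scheme, $P(t,u|x)\propto\exp(\xi_xt+y_*ux+\beta ut/2)$ for some number $\xi_x$. So $r=\tanh(\xi_x+U\beta/2)$, and $1+\theta ux$ is proportional to $e^{y_*ux}\cosh(\xi_x+u\beta/2)$. Comparing $u=1$ with $u=-1$ shows that $\xi_x$ solves \eqref{eq:xi} for $l=\ell_*$. Hence \eqref{eq:tan} is an equality at $l=\ell_*$, and its right side is the tangent to $\Psi_x$ there. By Taylor's theorem,
\[
\Psi_x(\ell)\ge I(T;U|X)+\beta D+\theta x\ell-CD(\ell-\ell_*)^2 .
\]
Averaging over $(X,G)$ proves \eqref{eq:wz}.

\textbf{Step 4:} Since $\E(X|V)=\rho z$, we have $\E L_0+\theta\,\E(XL_1)=f(\theta)-\E f(\gamma z)$. Combining \eqref{eq:mgl}, \eqref{eq:slack}, \eqref{eq:var} and \eqref{eq:wz} gives
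\begin{equation}\label{eq:quad}
J_j\ge J_*+c\,\E(|z|-m)^2+c\zeta\,\E(z^+-z)^2-CD\,\E(\ell-\ell_*)^2 .
\end{equation}
Let $\sigma\in\{\pm1\}$ be the sign of $z$, and let $\eta=z^+-m\sigma$. Then $|\eta|\le|z^+-z|+\big||z|-m\big|$. Given $G$, the bit $Y$ is uniform. Therefore
\[
\E(\sigma|X,G)=\E(\sigma|G)+\rho X\,\E(\sigma Y|G),\qquad m\,\E(\sigma|G)=-\E(\eta|G),\qquad\E(\sigma Y|G)=m+\E(\sigma\eta|G).
\]
So $|\E(\sigma|X,G)-\rho mX|\le C\,\E(|\eta|\,|\,G)$. Also $\ell_*-\ell=\E(\artanh(\gamma z)|X,G)-A\rho mX$, and $|\artanh(\gamma z)-A\sigma|\le C\big||z|-m\big|$. It follows that
\[
\E(\ell-\ell_*)^2\le C\,\E(|z|-m)^2+C\,\E(z^+-z)^2 .
\]
Substitute this in \eqref{eq:quad}, and note that $\zeta\ge3\epsilon$. We obtain $J\ge J_*$ for all schemes when $D\le\min(D_0,c\epsilon)$. If $n=1$, then $G$ is part of $V$ and $z^+=z$, so $J\ge J_*$ whenever $D\le D_0$.

By \eqref{eq:rates}, a scheme which meets $(R_1,R_2,D)$ and has $J\ge J_*$ satisfies $R_2\ge R_*$. This proves $R^{(1)}(R_1,D)=R_*$, and part 2). The expression minimized in part 1) is the rate $r_2$ when the helper is as in Step 1 and $U$ differs from $T$ with probability $u_0$ if $T=X$, and $u_1$ otherwise. These are single-letter schemes, and they include the scheme of Step 1. This proves part 1).

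\textbf{Step 5:} Let $d=\lceil1/\epsilon\rceil$, $\mu=m^d$ and $\chi(v)=\prod_{j=1}^dv_j$. The helper generates $U_1=V^d$ by the test channel of Step 1, conditioned on $\chi(V^d)=1$:
\[
P(v|y^d)=\frac{1+\chi(v)}{1+\mu\chi(y^d)}\prod_{j=1}^d\frac{1+mv_jy_j}2 .
\]
A direct computation gives
\[
\E(V_jY_j|Y^d)=\frac{m+m^{d-1}\chi(Y^d)}{1+\mu\chi(Y^d)}=m_0+m_1\chi(Y^d),\qquad m_1=\frac{(1/m-m)\mu}{1-\mu^2},\quad m_0=m-\mu m_1 .
\]
Using $2^{-d}(1+\chi(v))$ as a reference distribution for $V^d$, we get
\begin{equation}\label{eq:p1}
r_1\le f(m)+(m_0-m)\artanh m-\tfrac1{2d}\log(1-\mu^2).
\end{equation}
Moreover, $A\,\E(V_j|X^d)=SX_j$, where
\[
S=A\big(\rho m_0+\rho^{d-1}m_1\chi(X^d)\big),\qquad|S|\le A\le\artanh m .
\]
The main encoder knows $S$. It draws each $\hat T_j$ from $\alpha_S(\cdot|X_j,T_j)$, and sets $U_2=\hat T^d$. Define
\[
\Phi(y)=\log2-\tfrac12\log(1-\gamma^2m^2)-\E\log\sum_{u=\pm1}\exp\big(yuX-\beta\mathbf 1\{u\ne T\}\big).
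\]
By symmetry, the last expectation is the same given either value of $X$. Use $\prod_j(1+\gamma m\hat t_jv_j)/2$ as a reference distribution for $\hat T^d$ given $V^d$. Since $A\,\E(\hat T_jV_j)=\E(S\hat T_jX_j)$, this gives
\[
r_2+\beta\cdot(\text{distortion})\le\E\Phi(S).
\]
For the scheme of Step 1 the same reference distribution is exact, so $R_*+\beta D=\Phi(y_*)$. We have $\Phi'(y_*)=-\theta$, and $\Phi''\le-cD$ for $|y|\le\artanh m$. Hence
\begin{equation}\label{eq:p2}
\E\Phi(S)\le\Phi(y_*)-\gamma A(m_0-m)-cD\rho^{2d-2}\mu^2 .
\end{equation}
Add $\lambda_*$ times \eqref{eq:p1} to \eqref{eq:p2}. The terms in $m_0-m$ cancel, because $\lambda_*\artanh m=\gamma A$. Since $\mu\le m$, we obtain
\[
J-J_*\le\mu^2\big(C/d-cD\rho^{2d-2}\big).
\]
Here $1/d\le\epsilon$ and $\rho^{2d-2}\ge(1-2\epsilon)^{2/\epsilon}\ge2^{-8}$. So $J<J_*$ when $D\ge C\epsilon$.

It remains to transfer this gain to the point $(R_1,D)$. In the scheme of Step 1, vary $m$, and scale both flip probabilities by a common factor. This gives a smooth function $\tilde R\ge R$ near $(R_1,D)$, with $\tilde R(R_1,D)=R_*$. Every single-letter scheme has $J\ge J_*$, so the gradient of $\tilde R$ at this point is $(-\lambda_*,-\beta)$. Suppose that $R(R_1,D)=R_*$. Then every subgradient of the convex function $R$ at this point equals that gradient. Consequently $J\ge J_*$ for every scheme, which contradicts the construction above. This proves part 3). \qed

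\end{document}
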